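# Kernel Granger Component Analysis Collapses to Kernel PCA: Sharp Thresholds in the Ridge Penalty and the Feature Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Granger Component Analysis (KGCA) seeks a driving and a driven component by maximizing forward and time-reversed ridge gains over functions of unit norm in a reproducing kernel Hilbert space (RKHS). Its recovery theory assumes unit variance instead. We ask what the unit-norm program selects when it is solved to global optimality. For any bounded kernel with nonsingular Gram matrices, any fixed ridge penalty, and a general class of noisy mixing processes, we prove that one component asymptotically solves a kernel PCA problem. The other becomes a memorized lagged copy of vanishing amplitude. We also determine the sharp range of growing penalties over which this happens. For Markov chains on a torus, with $M$ Fourier features and $N$ training windows, we obtain the phase diagram. At fixed ridge, both sources are recovered when $M/N$ tends to a limit below $1-e^{-\Delta^\star}$, where $\Delta^\star$ is the true Granger gain. Above this threshold one source is lost, and the collapse to PCA occurs once the features interpolate. In this model, adding a constant to each loss restores recovery.

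## 1 Introduction

Granger Component Analysis [Dmochowski, 2023] learns pairs of projections in which the past of one helps to predict the other. It was designed to find temporal structure that variance-based methods such as PCA miss. KGCA [Francis, 2026] replaces the projections by functions in an RKHS and scores them with ridge predictors.

Francis proves conditional consistency over unit-variance functions in a fixed RKHS ball. The algorithm instead fixes the RKHS norm and leaves the variance free, and Francis notes that the theorem does not automatically cover it. This raises a basic question: *which components maximize the objective that KGCA actually optimizes?*

The answer comes from an asymmetry in the ridge gain. A predictor needs amplitude to overcome the penalty, but a target needs none. The optimizer can therefore give up one of its two gains and spend the whole norm of one component on copying the other at tiny scale. The remaining gain then rewards only the variance of the component being copied. The true pair earns two moderate gains, whereas the copied pair earns one large gain. We determine which of them wins, and prove that no other pair does better.

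**Contributions.** (i) For general kernels, processes and lag orders, we find the asymptotic optimal value and characterize all near-maximizers (Theorem 1). (ii) We derive the exact boundary between recovery and memorization, jointly in the penalty and the feature count, for a class of Markov chains (Theorem 2). This also shows that the condition in Theorem 1 is sharp. (iii) We prove that a simple change of objective is consistent in that class, even with the exact kernel and a fixed penalty (Proposition 3).

## 2 Related work and background

Time reversal enters Granger analysis through Haufe et al. [2013] and Winkler et al. [2016]. Dmochowski [2023] made it part of a component objective. The closest recovery result is Theorem 7 of Francis [2026]. Its function class excludes the pairs found here, so the two results are compatible.

Unregularized functional or kernel canonical correlation analysis (CCA) is known to produce perfect sample correlations [Leurgans et al., 1993, Bach and Jordan, 2002, Kuss and Graepel, 2003]. Suitable regularization of both views gives consistency [Fukumizu et al., 2007]. It is also elementary that CCA between a regularized view and an unregularized view of full rank reduces to PCA of the first, and we do not claim that observation. In KGCA both components are normalized and every regression is regularized. What needs proof is that the optimizer breaks this symmetry by itself, and when it does so. A familiar analogue is the collapse of one variance in a Gaussian mixture likelihood [Hathaway, 1985].

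For CCA with dimensions proportional to the sample size, Bao et al. [2019] compute the limiting correlations and Bykhovskaya and Gorin [2023] compute the limiting angles. The constants $r_\theta$ and $r/r_\theta$ in Theorem 2 agree with their formulas when one view has negligible dimension. Their results do not cover our design, in which all features are functions of one low-dimensional point and the response is a function of the previous point. Our conclusion also differs: classical CCA is inconsistent at every positive dimension ratio, whereas KGCA is consistent up to a positive threshold.

## 3 The global optimum of KGCA

### 3.1 Objective and parameters

Let $(x_t)_{t\in\mathbb Z}$ be stationary, with $x_1,\dots,x_T$ observed. Fix a lag order $L$ and put $N=T-L$. Let $k$ be a bounded measurable kernel with separable RKHS $\mathcal H$ and feature map $\phi$. Write $\bar\phi$ for the sample mean of the features.

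A function $f=\sum_i\alpha_i(\phi(x_i)-\bar\phi)$ is *feasible* if $\|f\|_{\mathcal H}=1$. The *trajectory* of a function $f$ is $y_t=f(x_t)-T^{-1}\sum_i f(x_i)$. With $K$ the centered Gram matrix, feasibility reads $y=K\alpha$ and $\alpha^\top K\alpha=1$, as in Algorithm 2 of Francis [2026]. We write $z$ for the trajectory of $g$.

For $\lambda>0$, define

$$\ell(u;X)=\min_w\{\|u-Xw\|^2+\lambda\|w\|^2\},\qquad \Delta(u;A,B)=\log\frac{\ell(u;A)}{\ell(u;[A\ B])}.$$

Put $z_+=(z_t)_{t>L}$ and $y_-=(y_t)_{t\le N}$. Let $Y$ have rows $(y_{t-1},\dots,y_{t-L})$ for $t>L$, and let $Y'$ have rows $(y_{t+1},\dots,y_{t+L})$ for $t\le N$. Define $Z,Z'$ likewise. The first KGCA pair maximizes

$$\widehat Q(f,g)=F+R,\qquad F=\Delta(z_+;Z,Y),\quad R=\Delta(y_-;Y',Z'),\tag{1}$$

over feasible pairs with nonzero targets $z_+,y_-$. Three quantities govern the answer.

**Variance.** Write $v(f)=\operatorname{Var}f(x_0)$, and set

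$$V(f)=\max_{\|b\|=1}\operatorname{Var}\Big(\sum_{j=1}^Lb_jf(x_{-j})\Big),\qquad \mu=\sup_{\|f\|_{\mathcal H}\le1}V(f).$$

For $L=1$, maximizing $V$ is kernel PCA [Schölkopf et al., 1998]. For larger $L$, it maximizes the leading principal variance of a lag window.

**Predictability.** Define

$$r_g=\frac{\operatorname{Var}\mathbb E[g(x_0)\mid x_{-1},\dots,x_{-L}]}{v(g)},\qquad r'_f=\frac{\operatorname{Var}\mathbb E[f(x_0)\mid x_{1},\dots,x_{L}]}{v(f)}.$$

Let $r$ be the supremum of both over nonconstant square-integrable functions. It is the larger of two squared maximal correlations.

**Shrinkage.** We allow any schedule $\lambda=\lambda_T\ge\lambda_0>0$. Put $\tau=\lambda/N$ and assume that

$$s_T=\frac{\mu}{\mu+\tau}\longrightarrow s\in[0,1].$$

A fixed penalty, as used by Francis, gives $s=1$.

A *near-maximizer* is a feasible pair within a deterministic tolerance $o(s_T)$ of the supremum. Reversing time and exchanging $f,g$ preserves (1). We therefore state conclusions for $v(f)\ge v(g)$; otherwise their mirror images hold. Limits are in probability, uniformly over near-maximizers.

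### 3.2 Collapse to kernel PCA

**Theorem 1 (Collapse).** *Suppose that the β-mixing coefficients of $(x_t)$ are summable, that $r<1$, and that $(k(x_i,x_j))_{i,j\le T}$ is almost surely nonsingular for every $T$. If*

$$r(2-rs)<1,\tag{2}$$

*then*

$$\sup\widehat Q=\log(1+N\mu/\lambda)+o_P(s_T),$$

*and every near-maximizer satisfies*

$$V(f)\to\mu,\qquad \sum_{t=1}^Tz_t^2\to0,\qquad \min_b\frac{\|z_+-Yb\|}{\|z_+\|}\to0.$$

Condition (2) always holds when $\lambda=o(N)$. If $r<1/2$, it holds for every penalty schedule considered here.

For $L=1$, the surviving component approaches the leading eigenspace of the kernel covariance operator. That space depends only on the marginal law of $x_t$ and carries no information about the dynamics. For every $L$, the functional $V$ is unchanged by reversing time. The proof also constructs near-maximizers of both orientations, so the principal component can appear as either the driver or the driven component.

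### 3.3 The phase diagram

Let $L=1$. Let $(x_t)$ be a Markov chain on $(\mathbb R/2\pi\mathbb Z)^D$ with uniform stationary law and a positive Lipschitz transition density $p$. Its transition operator $P$ is compact on mean-zero $L^2$, and $\|P\|^2=r<1$. Assume that $\sqrt r>0$ is a simple singular value, with unit-variance singular functions satisfying

$$Pg^\star=\sqrt r f^\star,\qquad P^*f^\star=\sqrt r g^\star,\qquad \mathbb E[f^\star(x_0)g^\star(x_0)]=0.\tag{3}$$

Thus the strongest lagged dependence links two contemporaneously uncorrelated sources, as in Francis's realizable example. Their unregularized Granger gain is $\Delta^\star=-\log(1-r)$.

Fix $\kappa>0$ and use the periodic Gaussian kernel truncated to $M=(2n+1)^D$ features:

$$k_n(x,x')=\sum_{j\in\mathbb Z^D,\ |j|_\infty\le n}e^{-\kappa|j|^2}\cos\big(j\cdot(x-x')\big).$$

Here $\mu=e^{-\kappa}$. Let $n\to\infty$, or take the exact kernel $n=\infty$. Assume either that $M/N\to\theta\in[0,1)$, or that $M\ge T$, in which case put $\theta=1$. A component *recovers* a source if their squared correlation under the stationary law tends to one.

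**Theorem 2 (Sharp thresholds).** *Let $s>0$. If $s<1$, assume also that $f^\star,g^\star$ lie in the leading kernel eigenspace, spanned by the frequencies $|j|=1$. Put*

$$r_\theta=r+\theta(1-r),\qquad \theta_c=\frac{r(1-rs)}{1-r}.$$

*Then, with $-\log0=\infty$,*

$$\sup\widehat Q\to\max\{-2\log(1-rs),\ -\log(1-r_\theta s)\}.\tag{4}$$

*Near-maximizers behave as follows.*

1. *If $\theta<\theta_c$, then $f$ recovers $f^\star$ and $g$ recovers $g^\star$.*
2. *If $\theta_c<\theta<1$, then $f$ recovers $f^\star$ and $R\to0$, but $g$ does not recover $g^\star$. The squared cosine between $z_+$ and $(g^\star(x_t))_{t=2}^T$ tends to $r/r_\theta$.*
3. *If $\theta_c<\theta=1$, the conclusions of Theorem 1 hold.*

At fixed ridge, the threshold is

$$\theta_c=r=1-e^{-\Delta^\star}.$$

It does not depend on the bandwidth, the dimension or the value of $\lambda$. The transition is discontinuous: on crossing it, the squared cosine drops from $1$ to $1/(2-r)$.

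### 3.4 Restoring recovery

The ridge losses penalize the coefficient of each predictor, but not the unit coefficient of the target. Penalizing that coefficient too is the analogue of the two-view regularization of Bach and Jordan [2002].

**Proposition 3.** *In the model of Section 3.3, let $\lambda_0\le\lambda=o(N)$, and replace each of the four losses $\ell$ in (1) by $\ell+\lambda$. Then every near-maximizer recovers both sources, for any $n\to\infty$ and for $n=\infty$.*

## 4 Examples

### 4.1 The realizable example with a Gaussian kernel

Francis [2026, Appendix E.1] takes independent $y_t^\star\sim\mathcal N(0,1)$ and $\varepsilon_t\sim\mathcal N(0,1/4)$, with $z_t^\star=\gamma y_{t-1}^\star+\varepsilon_t$. The observations are $x_t=(a_t,a_ty_t^\star,b_t,b_tz_t^\star)$, where $a_t,b_t$ are independent fair signs.

Take $L=1$. The maximal correlation of a Gaussian pair is its absolute correlation [Lancaster, 1957], so $r=4\gamma^2/(1+4\gamma^2)$. With a Gaussian kernel of any fixed bandwidth $\sigma$, Theorem 1 applies as follows to the three couplings studied there.

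| $\gamma$ | $r$ | Penalties giving collapse |
|---|---|---|
| $1/4$ | $1/5$ | every schedule |
| $1/2$ | $1/2$ | $\lambda=O(N)$ |
| $1$ | $4/5$ | $\lim\lambda/N<\mu/15$ |

The surviving component is *asymptotically uncorrelated with both sources*. Indeed, the four coordinates of $x_t$ are independent and symmetric. The kernel integral operator therefore splits into parity classes, and centering affects only the all-even class. The driver is odd in exactly coordinates 1 and 2. On that class, the operator is unitarily equivalent to $\tanh(\sigma^{-2})<1$ times its restriction to the class odd in coordinate 2 alone. Hence the leading eigenspace is orthogonal to the driver. The same argument applies to the driven source.

Francis's experiments on this model use a fixed set of quadratic features, to which Theorem 1 does not apply.

### 4.2 Sharpness

Let $x_t=(u_t,w_t)$, where the $u_t$ are independent uniform angles and

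$$w_t=a_tu_{t-1}+\varepsilon_t\pmod{2\pi},$$

with independent fair signs $a_t$ and independent $\varepsilon_t\sim\mathcal N(0,\nu)$. Then $P$ sends $\cos(jw)$ to $e^{-\nu j^2/2}\cos(ju)$ and annihilates the other nonconstant real Fourier modes. All assumptions of Theorem 2 hold, with

$$f^\star=\sqrt2\cos u,\qquad g^\star=\sqrt2\cos w,\qquad r=e^{-\nu}.$$

Here $r$ can be any number in $(0,1)$. The exact kernel recovers both sources whenever $s>0$ and $r(2-rs)>1$. The boundary in (2) is therefore sharp.

By Lemma 5 below and the simplicity of the singular value, this model satisfies Francis's population separation assumption. Its failures of recovery are thus not failures of identifiability.

## 5 Conclusion

Under RKHS normalization, the KGCA objective sets two real gains against one memorized gain. With an interpolating kernel and a fixed ridge, memorization wins and the optimum solves a kernel PCA problem. In the torus model, recovery survives up to an explicit number of features per observation.

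These results concern the first pair and the global optimum. A limited number of gradient steps need not reach that optimum, so they do not contradict the reported held-out results. They show that accurate maximization of the exact-kernel objective cannot justify those results asymptotically. We have not treated the critical boundaries, random Fourier features on $\mathbb R^D$, or the regularizing effect of early stopping.

## Appendix

Constants $c,C>0$ do not depend on $T$ and may change between lines. Matrix norms are operator norms unless marked.

## A Proof of Theorem 1

### A.1 Ridge inequalities

**Lemma 4.** *Let $u\ne0$ and $\langle u,e\rangle\ne0$. Then*

$$0\le\Delta(u;A,B)\le\log(1+\|B\|^2/\lambda),\tag{5}$$

$$e^{\Delta(u;A,B)}\le\frac{\|u\|^2\big(\|e\|^2+\|[A\ B]^\top e\|^2/\lambda\big)}{\langle u,e\rangle^2}.\tag{6}$$

*Moreover,*

$$|\widehat Q-\Delta(z_+;0,Y)|\le2L\|z\|^2/\lambda.\tag{7}$$

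*Proof.* We have $\ell(u;X)=u^\top G_X^{-1}u$, where $G_X=I+XX^\top/\lambda$. The ordering $G_A\preceq G_{[A\,B]}\preceq(1+\|B\|^2/\lambda)G_A$ gives (5).

Cauchy–Schwarz gives $\langle u,e\rangle^2\le\ell(u;X)\,e^\top G_Xe$. With $\ell(u;A)\le\|u\|^2$, this proves (6).

By (5), deleting $Z$ raises each of the two logarithms in $F$ by an amount in $[0,L\|z\|^2/\lambda]$. The gain $R$ lies in the same interval. This proves (7). □

Let $Q_\tau$ be the population version of (1), with centered components and risks $\min_w\{\mathbb E(u-X^\top w)^2+\tau\|w\|^2\}$. Put $s_f=V(f)/(V(f)+\tau)$.

**Lemma 5.** *For nonconstant $f,g$,*

$$Q_\tau(f,g)\le-\log(1-s_fr_g)-\log(1-s_gr'_f).$$

*Proof.* Write the centered forward target as $m+e$, where $m$ is its conditional mean given the previous $L$ observations. The reduced and full risks are $\mathbb Ee^2+\psi_r$ and $\mathbb Ee^2+\psi_f$, where $\psi_r,\psi_f$ are the ridge risks for the target $m$.

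Inequality (5) holds in any Hilbert space, so $\psi_f\ge(1-s_f)\psi_r$. Also $\psi_r\le\mathbb Em^2$. Hence

$$\frac{\mathbb Ee^2+\psi_f}{\mathbb Ee^2+\psi_r}\ge1-s_f\frac{\psi_r}{\mathbb Ee^2+\psi_r}\ge1-s_fr_g.$$

The reversed term is symmetric. □

### A.2 Uniform moment control

Put $\varphi_t=\phi(x_t)-\mathbb E\phi(x_t)$. Let $\mathcal U$ be the finite family of processes

$$U_t=\varphi_{t+j}-\mathbb E[\varphi_{t+j}\mid x_{t+i},\,i\in S],\qquad |j|\le L,\quad S\subset\{-L,\dots,L\}.$$

Each is bounded and centered, and satisfies $\mathbb E\langle U_t,f\rangle^2\le v(f)$.

**Lemma 6.** *For each $\eta>0$, there are a constant $C$ and a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following holds, for each $T$, with probability at least $1-\eta$. For all $f,g$ in the unit ball, all $U,W\in\mathcal U$, and $I=\{1,\dots,N\}$ or $\{L+1,\dots,T\}$,*

$$\Big|\sum_{t\in I}\langle U_t,f\rangle\langle W_t,g\rangle-N\,\mathbb E\big[\langle U_0,f\rangle\langle W_0,g\rangle\big]\Big|\le\sqrt N\,\omega\big(v(f)\wedge v(g)\big)+C.\tag{8}$$

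*This remains true with $y_{t+j}$ in place of $\langle\varphi_{t+j},f\rangle$, and likewise for $g$. In addition, $|z_t|\le\omega(v(g))+C/\sqrt N$ for $t\le L$ and for $t>N$.*

*Proof.* Let $\zeta_t$ be a bounded, centered, Hilbert-valued function of $x_{t-L},\dots,x_{t+L}$. Cauchy–Schwarz and the definition of β-mixing give

$$\mathbb E\Big\|N^{-1/2}\sum_{t\in I}\zeta_t\Big\|^2\le\sum_{i\in\mathbb Z}\min\big\{\mathbb E\|\zeta_0\|^2,\ C\beta(|i|-2L)\big\},\tag{9}$$

where $\beta=1$ at nonpositive arguments. In particular,

$$G=N^{-1/2}\sum_{t\in I}\big(U_t\otimes W_t-\mathbb E[U_t\otimes W_t]\big)$$

has bounded second moment in Hilbert–Schmidt norm.

Let $\Pi$ project onto the eigenspaces of the covariance operator of $\varphi_0$ with eigenvalue above $\sqrt\delta$. If $v(g)\le\delta$, then $\|\Pi g\|\le\delta^{1/4}$, so

$$|\langle f,Gg\rangle|\le\delta^{1/4}\|G\|_{\rm HS}+\|G(I-\Pi)\|_{\rm HS}.$$

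The covariance operator has finite trace, so $\mathbb E\|(I-\Pi)W_0\|^2\to0$ as $\delta\to0$. By (9) and dominated convergence, the right side tends to zero in mean square, uniformly in $T$. The same splitting handles $v(f)\le\delta$ and the $2L$ boundary values $\langle\varphi_t,g\rangle$.

Choose $\delta_i\downarrow0$ so that all these suprema are at most $2^{-i}$, except with probability $\eta2^{-i-1}$. A union bound over $i\ge1$, together with Markov's inequality for $\|G\|_{\rm HS}$, yields $\omega$.

Finally, $y_t=\langle\varphi_t-\bar\varphi,f\rangle$. By (9), $\|\bar\varphi\|=O_P(N^{-1/2})$ and $\|\sum_IU_t\|=O_P(\sqrt N)$. Empirical centering therefore changes each sum in (8) by $O_P(1)$, uniformly. □

For the rest of Appendix A, take an arbitrary sequence of samples in these events. Deterministic limits along all such sequences imply the theorem, and we may pass to subsequences. By (8), uniformly over the unit ball,

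$$\|Y\|^2/N=V(f)+o(1).\tag{10}$$

Nonsingularity of the Gram matrix for $T=2$ implies $\mu>0$.

### A.3 Copying forces vanishing amplitude

**Lemma 7.** *If feasible pairs satisfy $z_+/\|z_+\|-Yb/\sqrt N\to0$ with $b$ bounded, then $\|z\|\to0$.*

*Proof.* Put $w_t=\sum_jb_j\langle\varphi_{t-j},f\rangle$ and $e_t=w_t-\mathbb E[w_t\mid x_t]$. By (8), $\mathbb Ew_0^2\to1$. Maximal correlation is symmetric in its arguments, so $\mathbb E[e_0w_0]=\mathbb Ee_0^2\ge1-r-o(1)$. Using (8) and $\|e\|=O(\sqrt N)$,

$$\langle e,z_+\rangle\ge(1-r-o(1))\sqrt N\,\|z_+\|.$$

But $e_t$ is uncorrelated with $g(x_t)$, so (8) bounds the left side by $C(\sqrt N\omega(v(g))+1)$. Thus

$$\|z_+\|\le C\big(\omega(v(g))+N^{-1/2}\big).$$

The right side is bounded, so (8) gives $v(g)\to0$. The same inequality now gives $\|z_+\|\to0$. Lemma 6 handles the first $L$ entries. □

**A memorizing pair.** Choose unit-norm functions with $V(f)\to\mu$. Projecting onto the span of the centered sample features preserves their trajectories, and renormalizing can only enlarge them. By (10), we obtain feasible $f$ with $\|Y\|^2/N\to\mu$.

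Let $b$ be a leading right singular vector of $Y$. Extend $Yb$ by $L$ initial entries so that the total sum is zero. The centered Gram matrix has range $\mathbf1^\perp$, so a positive multiple of this vector is a feasible trajectory $z$. Lemma 7 gives $\|z\|\to0$. Since $1/\lambda=O(s_T)$, (7) yields

$$\widehat Q=\log(1+\|Y\|^2/\lambda)+o(s_T)=-\log(1-s_T)+o(s_T).\tag{11}$$

This construction does not use (2).

### A.4 Every competitive pair has a negligible component

Take feasible pairs with $v(f)\ge v(g)$ and

$$\widehat Q\ge-\log(1-s_T)-o(s_T).\tag{12}$$

We claim that

$$\|z\|^2/\lambda=o(s_T).\tag{13}$$

**Case $s<1$.** Here $\tau$ is bounded below and $s_T\asymp1/\tau$. Suppose that $v(g)$ stays bounded below.

Each ridge risk has the form $a-b^\top(\Sigma+\tau I)^{-1}b$, where $a,b,\Sigma$ are bounded second moments. Its ratio to $a$ is at least $\tau/(\tau+\|\Sigma\|)\ge c$. Moment errors of size $o(1)$ therefore change the logarithm of this ratio by $o(1/\tau)$. By (8) and Lemma 5,

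$$\widehat Q=Q_\tau+o(s_T)\le-2\log(1-rs_T)+o(s_T).$$

This contradicts (12), because (2) gives

$$\frac{(1-rs_T)^2}{1-s_T}=1+s_T\,\frac{1-r(2-rs_T)}{1-s_T}\ge1+cs_T.$$

So $v(g)\to0$. Then $\|z\|^2=o(N)$, which is (13).

**Case $s=1$.** Now $N/\lambda\to\infty$ and $e^{\widehat Q}\ge cN/\lambda$. Write $v=v(f)$ and $E=\sqrt N\omega(v)+C$. By (8), both $\|y\|^2$ and $\|z\|^2$ are at most $Nv+E$. Applying (5) to both gains gives

$$Nv+E\ge c\sqrt{N\lambda}.$$

It follows that $E=o(Nv)$. This is immediate if $v$ is bounded below. If $v\to0$, it follows from $E=o(\sqrt N)$ and $\lambda\ge\lambda_0$. Consequently $Nv/\lambda\to\infty$, and (5) gives

$$e^F\le CNv/\lambda.\tag{14}$$

Apply (6) to $R$ with $e_t=f(x_t)-\mathbb E[f(x_t)\mid x_{t+1},\dots,x_{t+L}]$. By (8),

$$\|y_-\|^2,\ \|e\|^2\le2Nv,\qquad \langle y_-,e\rangle\ge\tfrac12(1-r)Nv,\qquad \|[Y'\ Z']^\top e\|^2\le CE^2.$$

Therefore

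$$e^R\le C\Big(1+\frac{\omega(v)^2+1/N}{\lambda v}\Big).\tag{15}$$

Multiplying (14) and (15) gives $c\le v+(\omega(v)^2+1/N)/\lambda_0$. Hence $v$ is bounded below. Then (15) gives $e^R\le C$, and so $e^F\ge cN/\lambda$. If $v(g)$ were also bounded below, the mirror image of (15) would give $e^F\le C$. Thus $v(g)\to0$.

Let $a,b$ be the full forward ridge coefficients. They satisfy

$$\|z_+-Za-Yb\|^2+\lambda(\|a\|^2+\|b\|^2)\le e^{-F}\|z_+\|^2\le\frac{C\lambda}{N}\|z_+\|^2.$$

The residual is therefore $o(\|z_+\|)$, and $\|a\|,\|b\|\le C\|z_+\|/\sqrt N$. Since $\|Z\|=o(\sqrt N)$, also $\|Za\|=o(\|z_+\|)$. Lemma 7 now gives $\|z\|\to0$, which proves (13).

### A.5 Identification of the optimum

Put $u=z_+/\|z_+\|$. Combine (7) and (13), and then use (6) with $e=u$:

$$\widehat Q\le\log(1+\|Y^\top u\|^2/\lambda)+o(s_T).$$

With (10) and (11), this gives the stated optimal value. Comparing with (12) gives

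$$\mu-o(1)\le\|Y^\top u\|^2/N\le\|Y\|^2/N=V(f)+o(1)\le\mu+o(1).$$

Hence $V(f)\to\mu$. Expanding the square also shows that $\|u-YY^\top u/(N\mu)\|\to0$. This is the claimed alignment, and Lemma 7 then gives $\|z\|\to0$. □

*Remark.* The proof also applies when the search uses the kernel of a closed subspace $\mathcal H_T\subset\mathcal H$. It suffices that its Gram matrix is nonsingular and that the supremum of $V$ over its unit ball tends to $\mu$.

## B Proofs of Theorem 2 and Proposition 3

Let $\mathcal H_n\subset\mathcal H$ be the spaces of $k_n$ and $k_\infty$. Positivity of $p$ gives geometric mixing. The reversed chain satisfies the same assumptions, so each estimate below also holds in mirror form. The Fourier design has full rank almost surely, because the features are analytic and linearly independent and the sample has a density.

### B.1 Relative concentration

Let $\mathcal E$ be the span of the nonconstant modes with $|j|_\infty\le\log N$. Its dimension is $O(\log^DN)$. By Cauchy–Schwarz, for large $N$, every $f\in\mathcal H$ satisfies

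$$\|f-\mathbb Ef-\operatorname{proj}_{\mathcal E}f\|_\infty\le N^{-4}\|f\|_{\mathcal H}.\tag{16}$$

**Lemma 8.** *Put $\mathcal V(g,h)=\operatorname{Var}(g(x_1)-h(x_0))$. With probability tending to one, all $g,h\in\mathcal H$, with trajectories $z,w$, satisfy*

$$\big|N^{-1}\|z_+-w_-\|^2-\mathcal V(g,h)\big|\le o(1)\,\mathcal V(g,h)+N^{-3}(\|g\|_{\mathcal H}^2+\|h\|_{\mathcal H}^2).\tag{17}$$

*Proof.* In the real Fourier basis of $\mathcal E$, each empirical mean and each second moment at lag 0 or 1 has variance $O(1/N)$. By Chebyshev's inequality, all their errors are at most $N^{-1/3}$ with probability tending to one. Since $\mathcal V(g,h)\ge(1-\sqrt r)(v(g)+v(h))$, the relative error on $\mathcal E\times\mathcal E$ is at most $\epsilon=N^{-1/4}$. Extend to $\mathcal H$ by (16) and the inequality

$$\big|\|a+b\|^2-\|a\|^2\big|\le\epsilon\|a\|^2+(1+\epsilon^{-1})\|b\|^2.\qquad\square$$

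For unit-norm functions, (17) gives $\|z\|^2\le3Nv(g)+O(N^{-2})$. It also gives

$$v(f),v(g)\ge N^{-2}\quad\Longrightarrow\quad\widehat Q=Q_\tau+o(1),\qquad\cos^2(z_+,y_-)\le r+o(1).\tag{18}$$

For the first assertion, take $h=ag+bf$. The population ridge objective is at least $(1-r)N^{-2}+\tau(a^2+b^2)$, so (17) gives a vanishing relative error, uniformly in $a,b$. For the second, apply (17) to the standardized functions and polarize.

### B.2 How much the features memorize

We use three standard results.

- A convex 1-Lipschitz function of independent variables in $[-2,2]$ differs from its median by more than $t$ with probability at most $4e^{-t^2/64}$ [Talagrand, 1996].
- Suppose a function of $N$ independent variables changes by at most $b$ when one variable changes. It then differs from its mean by more than $t$ with probability at most $2e^{-2t^2/(Nb^2)}$ [McDiarmid, 1989].
- For $m$ independent draws from a law $\nu$ on $d$ letters, each attainable empirical law $\nu'$ has probability at least $(m+1)^{-d}e^{-m\,\mathrm{KL}(\nu'\|\nu)}$ [Cover and Thomas, 2006, Section 11.1].

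**Lemma 9.** *Let $M/N\to\theta\in(0,1)$. Let $H$ be the orthogonal projection onto $\{(g(x_t))_{t=1}^N:g\in\mathcal H_n\}$. There is $a>0$ such that, for each $f$ with $\|f\|_\infty+\operatorname{Lip}(f)\le1$, the vector $u=(f(x_{t-1}))_{t=1}^N$ satisfies*

$$\|(I-H)u\|^2=(N-M)\big(v(f)-v(P^*f)\big)+O(N^{1-a})$$

*with probability $1-O(N^{-1/2})$. The constants do not depend on $f$.*

*Proof.* The response $u$ depends on the design. We separate the two by comparison with a chain whose transition density is piecewise constant.

*Step 1: discretization.* Put $q=\lceil N^{1/(12D+4)}\rceil$ and $\epsilon=1/q$. Divide the torus into $q^D$ equal cubes, and label each time by the cube containing $x_t$. Let $\bar p$ be the average of $p$ over each product of two cubes. It is doubly stochastic, and $p\le e^{C\epsilon}\bar p$. The two stationary laws of $x_0,\dots,x_N$ therefore satisfy

$$\mathbb P\le e^{C\epsilon N}\,\bar{\mathbb P}.\tag{19}$$

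Under $\bar{\mathbb P}$, given the labels, the points are independent and uniform in their cubes.

Call the labels *typical* if the number of transitions from each cube $J'$ to each cube $J$ is within a factor $1\pm\epsilon$ of $Nq^{-2D}\bar p(J',J)$. Under $\mathbb P$, each count has this mean and has variance $O(N)$. So typicality fails with probability $O(q^{6D+2}/N)=O(N^{-1/2})$.

*Step 2: removing the conditional mean.* Fix typical labels. Let $\bar u_t$ be the value of $f$ at the center of the cube containing $x_{t-1}$. Let $m_J$ and $\sigma_J^2$ be the empirical mean and variance of the values $\bar u_t$ with $x_t\in J$. Put $\sigma^2=P^*(f^2)-(P^*f)^2$. Typicality gives, for $x\in J$,

$$m_J=P^*f(x)+O(\epsilon),\qquad\sigma_J^2=\sigma^2(x)+O(\epsilon).$$

Set $\xi_t=\bar u_t-m_J$ when $x_t\in J$. This vector depends only on the labels. The function $P^*f$ is Lipschitz, so its Fejér mean in $\mathcal H_n$ approximates it uniformly within $O(\log n/n)=O(\epsilon)$. Therefore

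$$\|(I-H)u\|^2=\|(I-H)\xi\|^2+O(\epsilon N).\tag{20}$$

*Step 3: permutation within cubes.* Work under $\bar{\mathbb P}$, and condition also on the unordered set $\{x_1,\dots,x_N\}$. Index the rows by points instead of times. Then $H$ is fixed, and the entries of $\xi$ are permuted uniformly and independently within the cubes.

Let $\xi'$ have independent entries, each drawn from the empirical law of $\xi$ in its cube. These entries are centered and lie in $[-2,2]$, so

$$\mathbb E\|(I-H)\xi'\|^2=S+O(\epsilon N),\qquad S=\sum_t(1-H_{tt})\sigma^2(x_t).$$

Talagrand's inequality applies to $\|(I-H)\xi'\|$, and it places the median within $O(1)$ of the root mean square. Hence

$$\big|\|(I-H)\xi'\|^2-S\big|\le\epsilon^{1/4}N\tag{21}$$

except with probability $e^{-c\sqrt\epsilon N}$.

Conditional on reproducing each cube's empirical law exactly, $\xi'$ has the law of $\xi$. That event has probability at least $(N+1)^{-q^{2D}}=e^{-o(\sqrt\epsilon N)}$. So (21) holds for $\xi$ as well, with a smaller $c$.

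*Step 4: evaluating $S$.* First suppose that the points are independent and uniform on the torus. The space $\mathcal H_n$ is translation invariant, so $\mathbb E[H_{tt}\mid x_t]$ is constant. It equals $M/N$ because $\operatorname{tr}H=M$. Thus

$$\mathbb ES=(N-M)\int\sigma^2=(N-M)\big(v(f)-v(P^*f)\big).$$

Suppose that $x_t$ is changed. Adding the $t$-th coordinate axis to the old or the new column space produces the same space. So $H$ changes by at most 2 in trace norm, and $S$ changes by at most 3. By McDiarmid's inequality, $|S-\mathbb ES|\le\epsilon^{1/4}N$ except with probability $e^{-c\sqrt\epsilon N}$.

The statistic $S$ is symmetric in the points. Its law under $\bar{\mathbb P}$ given the labels is therefore its law for independent points given the cube counts. Typical counts are within a factor $1\pm\epsilon$ of $Nq^{-D}$, so each such count vector has probability at least $(N+1)^{-q^D}e^{-\epsilon^2N}$. The deviation bound survives this conditioning.

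*Step 5: returning to the chain.* By (20) and Steps 3–4, the event that the labels are typical but the claimed estimate fails, with error $C\epsilon^{1/4}N$, has $\bar{\mathbb P}$-probability at most $e^{-c\sqrt\epsilon N}$. Since $\epsilon=o(\sqrt\epsilon)$, (19) transfers this bound to $\mathbb P$, with a smaller $c$. □

From now on, $H$ denotes the projection for the design $x_2,\dots,x_T$. Apply Lemma 9 to sums and differences of the basis functions of $\mathcal E$. Their number and their Lipschitz constants are polylogarithmic, so polarization makes the estimate uniform on the unit sphere of $\mathcal E$. Now use (16), (17) and $H\mathbf1=\mathbf1$. Uniformly over unit-norm $f$ with $v(f)\ge N^{-2}$,

$$\frac{\|Hy_-\|^2}{\|y_-\|^2}=\theta+(1-\theta)r'_f+o_P(1).\tag{22}$$

For $\theta=1$ this is trivial. For $\theta=0$ the upper bound follows by enlarging $\mathcal H_n$ to an arbitrarily small positive ratio.

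### B.3 Proof of Theorem 2

Suppose first that $\theta=1$ and $\theta_c<1$. The latter inequality is (2), so the remark in A.5 proves both (4) and assertion 3. In every remaining case, $r_\theta s<1$. We work on the events of B.1 and B.2.

**Upper bound.** Take feasible pairs with $v(f)\ge v(g)$, and pass to a subsequence on which $s_f,s_g$ converge. Both limits are at most $s$.

If $\lim s_g>0$, then $v(g)\ge c\tau\ge c\lambda_0/N$. By (18) and Lemma 5,

$$\widehat Q\le-\log(1-sr_g)-\log(1-sr'_f)+o(1).\tag{23}$$

If $s_g\to0$, then $\|z\|^2=o(\lambda)$. So $R\to0$, and (7) gives

$$\widehat Q=-\log\Big(1-\frac{\|y_-\|^2}{\|y_-\|^2+\lambda}\cos^2(z_+,y_-)\Big)+o(1).\tag{24}$$

This tends to zero if $s_f\to0$. Otherwise (22) applies. Since $Hz_+=z_+$,

$$\cos^2(z_+,y_-)=\cos^2(z_+,Hy_-)\big(\theta+(1-\theta)r'_f+o(1)\big)\le r_\theta+o(1),\tag{25}$$

where only the inequality is needed for $\theta=0$. This proves the upper bound in (4).

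**Lower bound from the true pair.** Let $f_0,g_0$ be fixed mean-zero trigonometric polynomials of unit RKHS norm. Projection onto the span of the centered sample features, followed by renormalization, makes them feasible. This multiplies the trajectory of $f_0$ by a factor $c_T$ with $1\le c_T^2\le\mu/v(f_0)+o(1)$, and likewise for $g_0$.

By (3), the two regressors of the true pair are uncorrelated. Each target is uncorrelated with its own regressor and has correlation $\sqrt r$ with the other. The population score of this pair is therefore $-\log(1-rs_f)-\log(1-rs_g)$.

If $s<1$, take $f_0=\sqrt\mu f^\star$ and $g_0=\sqrt\mu g^\star$, so that $c_T\to1$. If $s=1$, the ridge is negligible for fixed $f_0,g_0$, and we let their standardized versions approach $f^\star,g^\star$. In both cases,

$$\liminf\sup\widehat Q\ge-2\log(1-rs).$$

**Lower bound from memorization.** For $\theta=1$, use (11). For $\theta=0$, the first term in (4) is the larger. Let $0<\theta<1$. The design has full column rank, so every mean-zero unit-norm element of $\mathcal H_n$ is feasible.

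Take $f=f_0$ as above, and let $u=(y_T,y_1,\dots,y_{T-1})$. Let $H_T$ be the projection for the design $x_1,\dots,x_T$. Both $u$ and $H_Tu$ have sum zero, so a multiple of $H_Tu$ is a feasible trajectory $z$.

The vector $u$ is within $O_P(1)$ of $(f(x_{t-1}))_{t=1}^T$. Lemma 9 therefore gives $\cos^2(z,u)\to\theta+(1-\theta)r'_f$. Since $|z_1y_T|\le C\|z\|$,

$$\cos^2(z_+,y_-)\ge\theta+(1-\theta)r'_f-o(1).$$

When $r'_f$ is close to $r$, the right side exceeds $r$ by a fixed amount. Then (18) forces $v(g)<N^{-2}$, so (24) applies. Letting $r'_f\to r$ completes the proof of (4).

**Assertion 1.** The first term in (4) is strictly larger exactly when $\theta<\theta_c$. Near-maximizers must then fall under (23), with $r_g\to r$ and $r'_f\to r$. The leading singular value of $P$ is simple and isolated, so both sources are recovered.

**Assertion 2.** Near-maximizers must now fall under (24), with asymptotic equality in (25). Thus $R\to0$, $r'_f\to r$ and $\cos^2(z_+,Hy_-)\to1$. In particular, $f$ recovers $f^\star$.

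Put $\mathbf f=(f^\star(x_{t-1}))_{t=2}^T$ and $\mathbf g=(g^\star(x_t))_{t=2}^T$. By (3), both sources are Lipschitz. Uniform trigonometric approximation and (17) give

$$y_-/\|y_-\|=\pm\mathbf f/\sqrt N+o(1),\qquad H\mathbf g=\mathbf g+o(\sqrt N).$$

After a choice of signs, it follows that

$$\cos(z_+,\mathbf f)\to\sqrt{r_\theta},\qquad\cos(z_+,\mathbf g)\to\sqrt{r/r_\theta}.\tag{26}$$

It remains to exclude recovery of $g^\star$ under the stationary law. For $\mathbf w\in\{\mathbf f,\mathbf g\}$, consider the functional $h\mapsto N^{-1}\sum_th(x_t)\mathbf w_t$ on $\mathcal H_n$, equipped with the $L^2$ norm. Expanding in the Fourier basis and using Bessel's inequality bounds its expected squared norm by $C(1+M/N)$. The same holds for the sample mean.

These norms are thus bounded on events of probability arbitrarily close to one. On those events, suppose that $g/\sqrt{v(g)}\to\pm g^\star$ in $L^2$ along a subsequence. Then

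$$\frac{\langle z_+,\mathbf f\rangle}{\langle z_+,\mathbf g\rangle}\to\sqrt r.$$

By (26), this ratio tends to $r_\theta/\sqrt r>\sqrt r$, a contradiction. □

### B.4 Proof of Proposition 3

After the modification, each population ridge objective is at least $\tau(1+a^2+b^2)$, and $\tau\ge\lambda_0/N$. So (17) gives a vanishing relative error for all unit-norm pairs, with no lower bound on their variances.

Adding the same constant to a reduced and a full risk can only decrease their ratio. By Lemma 5, the modified empirical objective is therefore at most

$$-\log(1-r_g)-\log(1-r'_f)+o(1),$$

uniformly over feasible pairs. The approximations to the true pair in B.3 still give values approaching $-2\log(1-r)$, because $\tau\to0$. Every near-maximizer thus has $r_g\to r$ and $r'_f\to r$, and so recovers both sources. □
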